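# Causal ancestry without valid instruments: GWAS of transformed traits in generic nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks in which each trait, measured or hidden, depends on its parents and on the sum of an additive genetic score and a disturbance independent of the genotypes. Every variant may act directly on every trait, the disturbances may be arbitrarily dependent, and cycles are allowed. Suppose that the genotypes are Gaussian, the scores are linearly independent, and the mechanisms are smooth, stable and uniformly increasing in their own scores. For an open dense set of such mechanisms, we prove that X is a causal ancestor of Y if and only if some transformation of Y has genetic correlation one with X (recorded on a bounded scale). Exactly linear networks are degenerate for this problem.

We then give a polynomial-time test that also covers discrete genotypes with small effects. It controls the family-wise error without faithfulness, given a bound on the error due to discreteness and a lower bound on each exposure's private genetic signal. For a fixed generic network and m variants, it recovers all ancestral relations among the measured traits once the sample size grows faster than √m. A minimax lower bound shows that this order cannot be improved.

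## 1 Notation and background

We first describe the model and place the results among earlier methods. For cyclic structural models in general see [2].

**General notation.** Unmarked norms are Euclidean. We identify a trait with its index, so that $\partial_X$ is the derivative in the coordinate that belongs to $X$.

**Graphs.** The traits $T_1,\dots,T_q$ are the nodes of a directed graph $\mathcal D$, which may have cycles but has no self loops. The parents of $k$ are $Pa(k)$. The set $An(Y)$ contains $Y$ and all its ancestors.

**Causal models.** Let $G\in\mathbb R^m$ be the centered genotype vector and $R$ its covariance matrix. We rescale $G$ by a constant so that $R\preceq I$. The structural equations are

$$T_k=f_k(T_{Pa(k)},U_k),\qquad U=S+\epsilon,\qquad S=AG. \tag{1}$$

We call $f_k$ the *mechanism*, $S_k$ the *score* and $U_k$ the *liability* of trait $k$. The $q\times m$ matrix $A$ is arbitrary, so horizontal pleiotropy is unrestricted. The vector $\epsilon$ is independent of $G$ and has an arbitrary joint law $\mu$. We assume that the equations of each set $An(Y)$ have a unique solution, measurable in the liabilities. Thus $Y=F_Y(U)$, where $F_Y$ depends only on the coordinates in $An(Y)$.

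**Instrumental variable analysis.** Amar et al. [1] sought the causal relations of a whole phenome in the presence of feedback, pleiotropy and hidden heritable confounders. Their cGAUGE procedure uses conditional independence to find variants that behave as proper instruments. They also observe that all instruments of a cause should be associated with its effect, an asymmetry used earlier in [3]. In model (1) there may be no proper instrument, and every variant may be associated with every trait. We replace this inclusion between sets of variants by an inclusion between linear spaces.

Other approaches restrict $A$. They assume direct effects unrelated to instrument strength [4], a plurality of valid instruments [5], or a valid instrument for each trait [6]. Some model the distribution of effect sizes with one latent factor [7, 8, 9]. Mo and Zhao [10] identify a linear loop between two traits without valid instruments, provided that the direct effects on the two traits are independent and at most one is Gaussian. For methods based on linear regressions some restriction is unavoidable, because an edgeless model (1) reproduces any covariance matrix of $(G,T)$.

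**Nonlinearity as a source of information.** Heteroscedasticity and interactions can identify an effect from invalid instruments when the causal direction is given [11, 12, 13]. Additive noise methods [14] find the direction when the disturbances are independent. So does ancestor regression [15], which also transforms the outcome.

We use two established tools. One is the principle of sufficient dimension reduction that covariances of Gaussian predictors with functions of a response lie in the response's index space [16, 17]. The other is estimation of quadratic functionals from about $\sqrt m$ samples [18, 19]. To our knowledge, it is new that these index spaces identify ancestry under unrestricted pleiotropy, with feedback and any finite number of hidden heritable confounders. The main statements are Theorems 2.2, 3.1 and 3.2.

## 2 Span analysis for causal discovery in genetic biobanks

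### 2.1 Input data

We observe $G$ and $p\le q$ of the traits in $n$ independent subjects. In this section we work with population quantities.

The *GWAS vector* of a random variable $Z$ is $\beta(Z)=E[GZ]\in\mathbb R^m$. Fix a scale $\phi$ for exposures, with $|\phi|\le1$, $\phi'>0$, and two bounded continuous derivatives. An example is $\tanh$. For outcomes we use the $L$ transformations

$$\psi(y)=L^{-1/2}(\sin y,\sin 2y,\dots,\sin Ly)^\top .$$

**Definition 2.1.** Let $b_X=\beta(\phi(X))$. The *observed span* of $Y$ and the *genetic residual* of $X$ on $Y$ are

$$\mathcal O_Y=\operatorname{span}\{\beta(\psi_l(Y)):l\le L\},\qquad \Delta(X,Y)=\operatorname{dist}(b_X,\mathcal O_Y).$$

Let $\gamma_k=\beta(S_k)$, the $k$th column of $RA^\top$. The *ancestral span* of $Y$ is $\mathcal A_Y=\operatorname{span}\{\gamma_k:k\in An(Y)\}$.

When $b_X\ne0$, the equality $\Delta(X,Y)=0$ says that some transformation $c^\top\psi(Y)$ has genetic correlation one with $\phi(X)$.

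### 2.2 Assumptions

Each result states which of the following it needs.

- **(A1) Gaussian genotypes.** $G\sim N(0,R)$. This idealizes a polygenic architecture and is removed in Section 3.
- **(A2) Stable mechanisms.** Each $f_k$ has bounded continuous first and second derivatives, and the matrix $\Lambda_{kj}=\sup|\partial f_k/\partial t_j|$ has spectral radius below one. The last condition is automatic for acyclic graphs.
- **(A3) Distinct scores.** $\Gamma=\operatorname{Cov}(S)$ is nonsingular. Since $\Gamma=A(RA^\top)$, the $\gamma_k$ are then linearly independent.
- **(A4) Monotonicity.** $\inf\partial f_k/\partial u_k>0$ for every $k$.

We measure the distance between systems of mechanisms by $\sup\|f-\tilde f\|+\sup\|\nabla f-\nabla\tilde f\|$, which may be infinite. Assumption (A4) defines an open subset of the stable mechanisms.

Under (A2), the matrix $\Lambda$ has norm $\kappa<1$ in a suitable weighted maximum norm $\|\cdot\|_*$. The equations are therefore a contraction. Their solution $F$ has bounded first and second derivatives, and

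$$\partial F/\partial u=(I-J)^{-1}\operatorname{diag}(\partial f_k/\partial u_k),\qquad J=\partial f/\partial t. \tag{2}$$

For any $\kappa$-contraction $f$ and any solution $\tilde F$ of another system $\tilde f$,

$$\sup\|F-\tilde F\|_*\le(1-\kappa)^{-1}\sup\|f-\tilde f\|_*. \tag{3}$$

### 2.3 AnSpan: an overview

We call the procedure *AnSpan* (ancestral span). It has three steps:

1. **Transformed GWAS**: run a GWAS of $\phi$ and of each $\psi_l$ for every measured trait.
2. **Reverse regression**: regress the GWAS vector of each candidate cause on the $L$ vectors of each candidate effect.
3. **Residual test**: report an ancestral relation when the residual vanishes.

For an illustration, let $X=U_X$ and $Y=f(X)+U_Y$, with (A1), (A2) and finite moments. Gaussian integration by parts gives

$$\beta\big((Y-EY)^2\big)=2\operatorname{Cov}(Y,f'(X))\,\gamma_X .$$

The pleiotropic vector $\gamma_Y$ has dropped out, so the variance GWAS of the effect is a multiple of the ordinary GWAS of the cause.

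Now suppose that a hidden trait $H=U_H$ explains the association, with $X=H+U_X$ and $Y=f(H)+U_Y$. Then $\beta(X)=\gamma_H+\gamma_X$. Every transformation of $Y$ has its GWAS vector in the span of $\gamma_H$ and $\gamma_Y$, so under (A3) none of them matches $X$.

### 2.4 Analysis of non-ancestors

The first lemma is the classical dimension reduction principle, stated in our notation.

**Lemma 2.1.** Assume (A1). Let $g(u)$ be bounded and measurable, and depend only on the coordinates in a set $\boldsymbol I$. Then $\beta(g(U))\in\operatorname{span}\{\gamma_k:k\in\boldsymbol I\}$. If $g$ has a bounded continuous gradient, then $\beta(g(U))=\sum_k\gamma_kE[\partial_kg(U)]$.

*Proof.* If $w\perp\gamma_k$ for all $k\in\boldsymbol I$, then $w^\top G$ is independent of $(S_{\boldsymbol I},\epsilon)$. Hence $w^\top\beta(g(U))=0$. The formula is Gaussian integration by parts, conditionally on $\epsilon$. □

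**Definition 2.2.** The *private signal* of $X$ is

$$\delta_X=\operatorname{dist}\big(b_X,\operatorname{span}\{\gamma_k:X\notin An(k)\}\big).$$

It measures the part of the GWAS of $X$ that cannot be assembled from direct effects on traits that $X$ does not influence.

**Theorem 2.1. (Soundness)** Assume (A1). If $X\notin An(Y)$, then $\Delta(X,Y)\ge\delta_X$. The same holds with any bounded measurable transformations in place of $\psi$.

*Proof.* Lemma 2.1 gives $\mathcal O_Y\subseteq\mathcal A_Y$. No member of $An(Y)$ has $X$ as an ancestor, so $\mathcal A_Y$ lies in the span in Definition 2.2. □

The theorem is useful when $\delta_X>0$. Cancellation between paths cannot destroy this property.

**Lemma 2.2.** Under (A1)–(A4), $\delta_X>0$ for every $X$.

*Proof.* The $\gamma_k$ are independent, so it suffices to show that the coefficient $E[\phi'(X)\partial_XF_X(U)]$ of $\gamma_X$ in $b_X$ is positive. By (2) and Cramer's rule,

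$$\partial_XF_X=\frac{\det(I-J_{-X})}{\det(I-J)}\,\frac{\partial f_X}{\partial u_X},$$

where $J_{-X}$ omits row and column $X$. Both $J$ and $J_{-X}$ are real with spectral radius below one, so both determinants are positive. □

### 2.5 Analysis of ancestors

The converse requires the distribution of a single trait to respond differently to the liability of each of its ancestors.

**Definition 2.3.** A trait $Y$ is *resolved* if $\mathcal O_Y=\mathcal A_Y$.

**Theorem 2.2. (AnSpan)** Fix any graph, any disturbance law, and any $A,R$ satisfying (A1) and (A3). Let $L\ge\max_Y|An(Y)|$. The mechanisms under which every trait is resolved form an open dense subset of the stable mechanisms. For these mechanisms and all traits $X,Y$:

1. $X\in An(Y)$ if and only if $\mathcal O_X\subseteq\mathcal O_Y$.
2. $\dim(\mathcal O_X\cap\mathcal O_Y)=|An(X)\cap An(Y)|$, counting hidden traits.
3. If (A4) holds, then $X\in An(Y)$ if and only if $\Delta(X,Y)=0$.

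*Proof.* Suppose that all traits are resolved. Claims 1 and 2 follow from the independence of the $\gamma_k$. If $X\in An(Y)$, then $b_X\in\mathcal A_X\subseteq\mathcal A_Y=\mathcal O_Y$. Together with Theorem 2.1 and Lemma 2.2, this gives claim 3.

It remains to prove openness and density, and it is enough to do so for one trait $Y$. Put $d=|An(Y)|$. The density $\rho$ of $U$ is a Gaussian convolution, so it is smooth with integrable gradient. For measurable $g$, define the $L\times q$ matrix

$$M[g]=E\big[\psi(g(U))(\Gamma^{-1}S)^\top\big]=-\int\psi(g(u))\nabla\rho(u)^\top du .$$

It is continuous under almost everywhere convergence of $g$. Since $E[G\mid S,\epsilon]=RA^\top\Gamma^{-1}S$, we have $\beta(\psi_l(Y))=\sum_kM[F_Y]_{lk}\gamma_k$. The columns outside $An(Y)$ vanish by Lemma 2.1. Thus $Y$ is resolved exactly when $M[F_Y]$ has rank $d$, and openness follows from (3).

For density, fix stable mechanisms $f$. We build one system of rank $d$ and join it by an analytic path to a system close to $f$.

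*Step 1: a function of rank $d$.* The functions $\psi_l$ are linearly independent, so there are numbers $y_k$, $k\in An(Y)$, for which the vectors $\psi(y_k)$ are independent. Let $\rho_k$ be the density of $U_k$, and choose $x_k$ with $\rho_k'(x_k)\neq0$. Put $I_k=[x_k,x_k+\ell]$ and $g(u)=\sum_ky_k\mathbf 1\{u_k\in I_k\}$.

Because $\psi(0)=0$, we have $\psi(g(u))=\sum_k\psi(y_k)\mathbf 1\{u_k\in I_k\}$ unless two of the events occur together. The integral of $\|\nabla\rho\|$ over such an intersection is $O(\ell^2)$. Indeed, the gradient of the $N(0,\Gamma)$ density is dominated by a multiple of the $N(0,2\Gamma)$ density, whose bivariate marginals are bounded. Also, $\int\mathbf 1\{u_j\in I_j\}\partial_k\rho=0$ for $j\ne k$. Hence column $k$ of $M[g]$ equals

$$-\ell\,\rho_k'(x_k)\psi(y_k)+o(\ell),$$

and the rank is $d$ for small $\ell$. By continuity we may replace the indicators by smooth compactly supported functions $g_k$ and keep this rank.

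*Step 2: realizing it in the graph.* For each $k\in An(Y)\setminus\{Y\}$, select the first edge of a shortest directed path to $Y$. Let $d_k$ be the length of that path, with $d_Y=0$. For $k\in An(Y)$ put

$$f^0_k=\omega\sum_{j\to k\text{ selected}}t_j+\omega^{-d_k}y_kg_k(u_k),$$

and put $f_k^0=0$ otherwise. The solution is bounded, and $F^0_Y(u)=\sum_ky_kg_k(u_k)$. We clip the arguments $t_j$ outside the range of the solution, which makes $f^0$ bounded and leaves the solution unchanged. Let $\Lambda'$ be $\Lambda$ with $\omega$ added on every edge. We take $\omega>0$ so small that $\kappa'=\|\Lambda'\|_*<1$.

Let $\pi_r$ clip each coordinate to $[-r,r]$. Writing $x$ for the arguments of $f_k$, put

$$f^1_k(x)=f^0_k(x)+f_k(x-\pi_r(x))-f_k(0).$$

Then $f^1-f$ is bounded, and the coordinatewise Lipschitz constants of $f^1$ in $t$ are at most $\Lambda'$. On the cube of radius $r$ we have $f^1=f^0$. For large $r$ the two solutions therefore agree whenever $u$ is in that cube. Fix $r$ so large that $M[F^1_Y]$ has rank $d$.

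Convolve each $f_k$ and each $f_k^1$, in its own arguments, with a narrow Gaussian kernel. Call the results $\tilde f$ and $\tilde f^1$. Since $f$ has bounded second derivatives, $\tilde f$ is as close to $f$ as we wish. By (3), the system $\tilde f^1$ still has rank $d$. The systems

$$f^{(\theta)}=\tilde f+\theta(\tilde f^1-\tilde f),\qquad 0\le\theta\le1,$$

are stable, and they converge to $\tilde f$ as $\theta\to0$.

*Step 3: analytic continuation.* The functions $\tilde f$ and $\tilde f^1$ are entire. Their difference and their first and second derivatives are bounded on every strip around the real space, since each is the convolution of a bounded function with the Gaussian kernel or one of its derivatives.

Fix $\theta_0\in[0,1]$ and a real $u$, and let $t^0$ be the corresponding solution. Consider complex $t,\theta$ with $\|t-t^0\|_*\le s\le1$ and $|\theta-\theta_0|\le s'\le1$. There is a constant $C$, independent of $u$, such that

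$$\|\partial_tf^{(\theta)}(t,u)\|_*\le\kappa'+C(s+s'),\qquad \|f^{(\theta)}(t^0,u)-t^0\|_*\le Cs' .$$

Choose $s,s'$ with $C(s+s')\le(1-\kappa')/2$ and $Cs'\le(1-\kappa')s/2$. Then $f^{(\theta)}(\cdot,u)$ contracts the complex ball into itself. Its iterates from $t^0$ are holomorphic in $\theta$ and converge uniformly. The solution thus extends holomorphically to a disc that does not depend on $u$, with uniformly bounded imaginary part.

Since $\psi$ is bounded on strips, $M[F_Y^{(\theta)}]$ is analytic on $[0,1]$. Some $d\times d$ minor is nonzero at $\theta=1$, so it has only finitely many zeros. Hence $Y$ is resolved for arbitrarily small $\theta>0$. □

Theorem 2.2 fixes the disturbances and perturbs the mechanisms. We can also do the opposite, which gives explicit conditions for additive models.

**Definition 2.4.** Under (A2), let $\mathcal W_Y=\operatorname{span}\{\nabla F_Y(u):u\in\mathbb R^q\}$.

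**Theorem 2.3.** Assume (A1), (A2) and $L\ge\dim\mathcal W_Y$. Then $\mathcal O_Y\subseteq RA^\top\mathcal W_Y$, with equality on a set of disturbance laws that is open and dense in total variation. In particular, $Y$ is resolved for these laws if $\mathcal W_Y=\mathbb R^{An(Y)}$.

*Proof.* Put $d=\dim\mathcal W_Y$ and

$$N(u)=\psi'(F_Y(u))\nabla F_Y(u)^\top,\qquad \bar N(e)=E\,N(S+e),\qquad M(\mu)=\int\bar N\,d\mu .$$

By Lemma 2.1, $\mathcal O_Y$ is the image under $RA^\top$ of the row space of $M(\mu)$. This row space lies in $\mathcal W_Y$, so it suffices to obtain rank $d$.

We choose $u_1,\dots,u_d$ in turn so that both the vectors $\nabla F_Y(u_i)$ and the vectors $\psi'(F_Y(u_i))$ are independent. At each stage, the points whose gradient is outside the span of the earlier gradients form a nonempty open set. Its image under $F_Y$ contains an interval, and the values of $\psi'$ on any interval span $\mathbb R^L$. The choice is therefore possible, and $\sum_iN(u_i)$ has rank $d$.

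Gaussian smoothing is injective on bounded functions, up to null sets, because its Fourier multiplier is smooth and never zero. A linear functional that annihilates every $\bar N(e)$ thus annihilates every $N(u)$. It follows that some finite sum $\sum_ic_i\bar N(e_i)$ has rank $d$. One of its $d\times d$ minors is a nonzero homogeneous polynomial in $c$, so it is nonzero at some probability vector. This gives a law $\mu_0$ of rank $d$.

For any $\mu$, that minor of $M((1-\theta)\mu+\theta\mu_0)$ is a nonzero polynomial in $\theta$, which proves density. Openness holds because $\bar N$ is bounded. □

**Lemma 2.3.** Consider stable additive mechanisms $T_k=\sum_{j\in Pa(k)}f_{kj}(T_j)+U_k$. Then $\mathcal W_Y=\mathbb R^{An(Y)}$ for every $Y$ if either of the following holds:

1. The graph is acyclic and no $f_{kj}$ is affine.
2. For each $j$, the constant $1$ and the derivatives $f'_{kj}$ on the edges leaving $j$ are linearly independent.

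*Proof.* Restrict the system to $An(Y)$. Every trait vector $t$ is attained, by taking $u_k=t_k-\sum_jf_{kj}(t_j)$. By (2), the gradient of $F_Y$ is row $Y$ of $(I-J)^{-1}$, where $J_{kj}=f_{kj}'(t_j)$. Denote this row by $r(t)$, and suppose that $v\ne0$ is orthogonal to every $r(t)$.

In case 1, order the nodes topologically. Choose such a $v$ whose first nonzero coordinate $j$ is as late as possible. Since $r_Y=1$, we have $j\neq Y$. For $k>j$ the function $r_k$ does not depend on $t_j$, and $r_j=\sum_kr_kf'_{kj}(t_j)$. Comparing two values $a,a'$ of $t_j$ shows that the vector $(f'_{kj}(a)-f'_{kj}(a'))_k$ is also orthogonal to every $r(t)$. It is supported after $j$ and is nonzero for suitable $a,a'$, a contradiction.

In case 2, let $P(J)$ be the determinant of $I-J$ with column $Y$ replaced by $v$. By Cramer's rule it vanishes at every attained $J$. It is affine in each column, and the columns vary independently. By hypothesis, the affine hull of the attained $j$th columns contains every vector supported on the children of $j$. Hence $P$ vanishes at every $J$ supported on the edges. Give weight $\omega$ to the edges of one directed path from $k$ to $Y$, and weight zero to all others. Then $P$ is a polynomial in $\omega$ with $v_k$ as a coefficient. Thus $v_k=0$ for all $k$, a contradiction. □

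A binary disease has essentially one transformation. An exogenous covariate, such as age group, can supply the missing ones.

**Lemma 2.4.** Assume (A1) and (A2). Let $Y$ lie on no cycle and be additive in its liability, that is, $Y=f(T_{Pa(Y)})+U_Y$. Suppose that we observe $\mathbf 1\{Y>0\}$ and a covariate $C\in\{1,\dots,L\}$, where $(\epsilon,C)$ is independent of $G$ and $L\ge\dim\mathcal W_Y$. The vectors $\beta(\mathbf 1\{Y>0,C=l\})$ lie in $RA^\top\mathcal W_Y$, and they span it for an open dense set of laws of $(\epsilon,C)$.

*Proof.* Put $h(e)=\Pr(F_Y(S+e)>0)$ and $b(e)=E[G\,\mathbf 1\{F_Y(S+e)>0\}]$. For $w\in\mathbb R^m$, let $v=ARw$. Shifting $G$ by $sRw$ multiplies its law by $\exp(sw^\top G-s^2w^\top Rw/2)$. Hence the derivative of $h$ along $v$ is $w^\top b(e)$.

So $w$ is orthogonal to all $b(e)$ exactly when $h$ is constant along $v$. By injectivity of smoothing, this means that $\{F_Y>0\}$ is invariant along $v$, up to null sets. This set is the region above the graph of a continuous function, because $F_Y(u)-u_Y$ does not depend on $u_Y$. Its invariance is therefore equivalent to that of $F_Y$, which is $v\perp\mathcal W_Y$. Thus the $b(e)$ span $RA^\top\mathcal W_Y$.

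The observed vectors are $E[b(\epsilon)\mathbf 1\{C=l\}]$, which are linear in the law of $(\epsilon,C)$. They have full rank for the uniform law on suitable pairs $(e_l,l)$. We conclude as in Theorem 2.3. □

### 2.6 Limits of identification

AnSpan uses only marginal GWAS vectors. For the pair $X,Y$, the full joint distribution generically gives no stronger evidence against the hypothesis that $X$ is not a cause.

**Theorem 2.4. (Sharpness)** Assume (A1), (A2) and $\mathcal O_Y=RA^\top\mathcal W_Y$. Among all models (1) with the same law of $(G,X,Y)$ and with $X\notin An(Y)$, the largest value of $\delta_X$ is exactly $\Delta(X,Y)$.

*Proof.* Theorem 2.1 gives the upper bound. Let $w$ be the component of $b_X$ orthogonal to $\mathcal O_Y$, and let $Z=w^\top G$. If $w=0$, put $v=0$. Otherwise $\operatorname{Cov}(Z,\phi(X))=\|w\|^2>0$, and we may put $v=ARw/\operatorname{Var}Z$. In both cases $v\perp\mathcal W_Y$, so $F_Y$ is constant along $v$.

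Take hidden root traits $H_k=U_k-v_kZ$, and set

$$Y=F_Y(H),\qquad X=F_X(H+vZ).$$

Here $X$ has liability $Z$, and $Y$ has score zero. This is a model (1) with the same variables $G,X,Y$, in which $X$ has no children. Every $H_k$ has a score uncorrelated with $Z$, so $w$ is orthogonal to the span in Definition 2.2. Hence $\delta_X\ge\|w\|=\Delta(X,Y)$. □

The theorem shows that the requirement $\delta_X>0$ cannot be dropped. It also explains why linear models need assumptions on pleiotropy. There $\mathcal W_Y$ is at most a line, so a true cause typically leaves a positive residual.

### 2.7 Constructing an instrument

The size of an effect needs a further restriction, since $f(X)+U_Y=(f(X)+cX)+(U_Y-cU_X)$ when $X=U_X$. However, bias from heritable confounders can be removed without one.

**Theorem 2.5. (SynthIV)** Assume (A1)–(A3). Let $X$ be resolved, additive in its liability, and on no cycle. There is a unique $w\in\mathcal O_X$ with

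$$w^\top\beta(\psi_l(X))=E\,\psi_l'(X),\qquad l=1,\dots,L .$$

The polygenic score $Z=w^\top G$ is independent of the liabilities of all other ancestors of $X$, measured or hidden.

If also $\gamma_k\perp\mathcal A_X$ for every $k\notin An(X)$, then $Z$ is independent of all liabilities except $U_X$. In that case $\operatorname{Cov}(Z,\phi(Y))$ is the derivative of $E\phi(Y)$ with respect to a constant added to the equation of $X$.

*Proof.* We have $\partial_XF_X=1$, so column $X$ of $M=E[\psi'(X)\nabla F_X(U)^\top]$ is $E\psi'(X)$. By Lemma 2.1, the equations say that $\sum_k(w^\top\gamma_k)M_{\cdot k}=M_{\cdot X}$. The columns in $An(X)$ are independent and the others vanish. The equations are thus equivalent to $w^\top\gamma_k=\mathbf 1\{k=X\}$ for $k\in An(X)$, which has one solution in $\mathcal A_X=\mathcal O_X$.

Since $w^\top\gamma_k=\operatorname{Cov}(Z,S_k)$, both independence claims follow from (A1). Under the extra condition, Lemma 2.1 gives $\operatorname{Cov}(Z,\phi(Y))=E[\partial_X(\phi\circ F_Y)(U)]$. □

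The extra condition is a form of balanced pleiotropy that concerns direct effects only. It permits correlated pleiotropy that passes through hidden causes of $X$.

## 3 Finite-sample analysis

### 3.1 Problem definition

We now drop (A1). In its place we use a number $\eta$ such that, for every measured $Y$ and every $c\in\mathbb R^L$,

$$\operatorname{dist}\big(\beta(c^\top\psi(Y)),\mathcal A_Y\big)\le\eta\|c\|. \tag{4}$$

For Gaussian genotypes $\eta=0$. The next lemma shows that $\eta$ is small for discrete genotypes when no linkage block has a large effect.

**Lemma 3.1.** Let $G$ consist of independent blocks $G_b$, whose contributions $S_b$ to $S$ satisfy $\|S_b\|\le\tau$. Put $\sigma^2=E\|S\|^2$. If $g$ is bounded and has a bounded $C_g$-Lipschitz gradient, then

$$\Big\|\beta(g(U))-\sum_k\gamma_kE[\partial_kg(U)]\Big\|\le\tfrac32C_g\tau\sigma .$$

*Proof.* Take a unit vector $w$. Put $Z_b=w_b^\top G_b$, $r_b^2=EZ_b^2$ and $\sigma_b^2=E\|S_b\|^2$. Expand $g$ around $U-S_b$, which is independent of $G_b$:

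$$\big|E[Z_bg(U)]-E[Z_bS_b]^\top E\nabla g(U-S_b)\big|\le\tfrac12C_g\tau r_b\sigma_b .$$

Replacing $E\nabla g(U-S_b)$ by $E\nabla g(U)$ costs at most $C_g\tau r_b\sigma_b$. Now sum over $b$, using $\sum_bE[Z_bS_b]=(w^\top\gamma_k)_k$ and $\sum_br_b\sigma_b\le(w^\top Rw)^{1/2}\sigma\le\sigma$. □

### 3.2 AnSpan: a split-sample test

Fix a level $\alpha$ and an odd integer $K\ge8\log(p^2/\alpha)$. Split $n=2KN$ subjects into $K$ pairs of groups, each group of size $N$. For distinct measured traits $X,Y$, put

$$\Phi=(\phi(X),\psi(Y)^\top)^\top,\qquad B=E[G\Phi^\top],\qquad z_c=(1,-c^\top)^\top .$$

Thus $Bz_c=b_X-\beta(c^\top\psi(Y))$. In each pair of groups, let $\hat B$ and $\hat B'$ be the two sample means of $G\Phi^\top$, and compute

$$\inf_c\Big\{4\langle\hat Bz_c,\hat B'z_c\rangle+(4\lambda+2\eta^2)\|z_c\|^2\Big\},\qquad\lambda=\frac{8(\sqrt m+2L+2)}N .$$

Let $\hat D(X,Y)$ be the median of these $K$ values. Given $\delta>0$, we report that $X$ is an ancestor of $Y$ if $\hat D(X,Y)<\delta^2$. Each infimum is a quadratic problem in $L$ variables, so the running time is polynomial.

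**Theorem 3.1.** In any model (1) satisfying (4), the following hold with probability at least $1-\alpha$, simultaneously for all measured pairs.

1. If $X\notin An(Y)$, then $\hat D(X,Y)\ge\delta_X^2$. Hence no exposure with $\delta_X\ge\delta$ is falsely reported.
2. For all $c$, we have $\hat D(X,Y)\le6\|Bz_c\|^2+(8\lambda+2\eta^2)\|z_c\|^2$.

In particular, on this event the pair is reported if some $c$ has $\|Bz_c\|\le\delta/4$ and $\|z_c\|^2\le V$, where $\eta^2V\le\delta^2/8$ and

$$N\ge256\,V(\sqrt m+2L+2)/\delta^2 .$$

*Proof.* Consider one pair of groups. Put $\Xi=\hat B-B$ and $\Xi'=\hat B'-B$, and let $P$ project onto the range of $B$. Expanding the inner product gives, for all $z$,

$$\big|\langle\hat Bz,\hat B'z\rangle-\|Bz\|^2\big|\le\tfrac12\|Bz\|^2+\xi\|z\|^2,\qquad \xi=\|P\Xi\|_F^2+\|P\Xi'\|_F^2+\|\Xi^\top\Xi'\|_F .$$

Since $\|\Phi\|^2\le2$ and $R\preceq I$, the matrix $Q=E[\Xi\Xi^\top]$ satisfies $Q\preceq(2/N)I$. Therefore $E\|P\Xi\|_F^2\le2(L+1)/N$. By independence of the two groups, $E\|\Xi^\top\Xi'\|_F^2=\operatorname{tr}Q^2\le4m/N^2$. Hence $E\xi\le\lambda/4$, and $\Pr(\xi>\lambda)\le1/4$.

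Suppose that $\xi\le\lambda$. The objective at $c$ then satisfies the upper bound in claim 2. It is also at least

$$2\|Bz_c\|^2+2\eta^2\|z_c\|^2\ge(\|Bz_c\|+\eta\|c\|)^2\ge\operatorname{dist}(b_X,\mathcal A_Y)^2,$$

where the last step uses (4). When $X\notin An(Y)$, the right side is at least $\delta_X^2$.

By Hoeffding's inequality, a majority of the $K$ pairs of groups have $\xi\le\lambda$, except with probability $e^{-K/8}\le\alpha/p^2$. The median then obeys both bounds, and a union bound covers all pairs of traits. Under the final conditions, claim 2 gives $\hat D\le(\frac38+\frac14+\frac14)\delta^2<\delta^2$. □

Claim 1 needs no faithfulness, no genericity and no knowledge of the number of hidden traits. Genericity is used only to obtain power.

**Corollary 3.1.** Fix a graph, mechanisms, $\mu$, $\Gamma$ and $L$ that satisfy (A2)–(A4), and for which every trait is resolved under Gaussian genotypes. Consider genotypes as in Lemma 3.1 with $m\to\infty$, $\tau\to0$, $\operatorname{Cov}(S)\to\Gamma$, and $R\succeq r_0I$ for a fixed $r_0>0$. Keep $\alpha$ and $K$ fixed, and take $\eta=\sqrt\tau$ and $\delta=(\lambda+\tau)^{1/4}$. If $n/\sqrt m\to\infty$, then for all large $m$ the test returns exactly the ancestral relation of the measured traits, with probability at least $1-\alpha$.

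*Proof.* Lemma 3.1 gives (4) for large $m$. By Lindeberg's theorem $S$ converges in law to $N(0,\Gamma)$, so the expected gradients of $\phi\circ F_X$ and $\psi\circ F_Y$ converge to their Gaussian values.

The Gram matrix of the $\gamma_k$ is $AR^2A^\top\succeq r_0\operatorname{Cov}(S)$. Lemma 3.1 and the proof of Lemma 2.2 therefore give $\liminf\delta_X>0$. Since $\delta\to0$, claim 1 excludes false reports.

Now let $X\in An(Y)$. The matrices $E[\psi'(Y)\nabla F_Y(U)^\top]$ vanish outside the columns $An(Y)$, and their limit has rank $|An(Y)|$. For large $m$ there are thus bounded vectors $c$ with $E\nabla(c^\top\psi\circ F_Y)(U)=E\nabla(\phi\circ F_X)(U)$. Lemma 3.1 gives $\|Bz_c\|=O(\tau)$. By claim 2, $\hat D=O(\lambda+\tau)=o(\delta^2)$. □

If all variant effects are of order $m^{-1/2}$ and $\sqrt m\ll n\ll m$, the expected z-score of every variant tends to zero. The ancestral relation is still recovered.

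### 3.3 A matching lower bound

For fixed $L$ and one pair of traits, Theorem 3.1 needs $n$ of order $V\sqrt m/\delta^2$. We show that this dependence on all three parameters is minimax optimal over the models of that theorem. The proof uses the standard mixture method, as in [20].

**Theorem 3.2.** There are constants $c_0,\delta_0,V_0>0$, depending only on $\phi$ and $L$, with the following property. Let $G\sim N(0,I_m)$, $m\ge2$, $0<\delta\le\delta_0$ and $V\ge V_0$. Among models (1) with $\delta_X\ge\delta$, consider testing $X\notin An(Y)$ against the alternative

$$X\in An(Y),\qquad Bz_c=0\ \text{ for some }c\text{ with }\|z_c\|^2\le V .$$

If $n\le c_0V\sqrt m/\delta^2$, then the two worst-case error probabilities of any test based on $n$ copies of $(G,X,Y)$ sum to at least $4/5$.

*Proof.* Put $m'=\lfloor m/2\rfloor$. Let $w$ have independent uniform entries $\pm1/\sqrt{m'}$ on the first $m'$ coordinates, and zeros elsewhere. Let $a$ be a unit vector supported on the remaining coordinates.

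In all our models $X=a^\top G+\epsilon_0$, with $\epsilon_0\sim N(0,1)$. Thus $b_X=\nu a$, where $\nu=E\phi'(X)>0$. The trait $Y$ has score zero and takes the values $\pm\pi/2$, using an independent uniform disturbance. Put

$$\zeta=2\delta/\nu,\qquad r^2=2e^3\nu^2L/V,$$

and choose $\delta_0$ and $V_0\ge2$ so that $\zeta\le1$ and $r\le1/2$.

*The null model indexed by $w$.* Take a hidden root $H=(a+\zeta w)^\top G+\epsilon_0$, and let $X=H-\zeta w^\top G$. Let $H$ be the only parent of $Y$, and give $\sin Y$ the conditional mean

$$s_w=r\sin H=r\sin(X+\zeta w^\top G).$$

Then $X\notin An(Y)$, and $\delta_X=\nu\zeta/\sqrt{1+\zeta^2}\ge\delta$.

*The alternative.* Let $X$ be a root and the only parent of $Y$. Give $\sin Y$ the conditional mean $s_*=re^{-\zeta^2/2}\sin X$. Here $\delta_X=\nu\ge\delta$, and $\beta(\psi_1(Y))=L^{-1/2}re^{-1-\zeta^2/2}a$. Hence $Bz_c=0$ for a vector with $\|c\|^2\le V/2$.

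The law of $(G,X)$ is the same in all these models, and $E[s_w\mid X]=s_*$. Let $\mathcal L_w$ be the likelihood ratio of one observation, relative to the alternative. Summing over the two values of $Y$ gives

$$E_*[\mathcal L_w\mathcal L_{w'}]=1+E\,\frac{\operatorname{Cov}(s_w,s_{w'}\mid X)}{1-s_*^2}\le1+\tfrac43r^2\zeta^2|\varrho|,\qquad\varrho=w^\top w' .$$

The inequality uses $|\operatorname{Cov}(g(Z),g(Z'))|\le|\varrho|\,\|g'\|_\infty^2$ for standard normal $Z,Z'$ with correlation $\varrho$.

Put $t=\frac43nr^2\zeta^2$, and choose $c_0$ so that $t\le\sqrt{m'}/10$. For independent $w,w'$, the overlap $\varrho$ is a mean of $m'$ independent signs. Therefore $E\varrho^2=1/m'$ and $Ee^{2t|\varrho|}\le2e^{2t^2/m'}$. The $\chi^2$ divergence of the mixture of the $n$-sample null laws from the alternative is at most

$$Ee^{t|\varrho|}-1\le tE\big[|\varrho|e^{t|\varrho|}\big]\le\sqrt2\,\frac t{\sqrt{m'}}\,e^{t^2/m'}<0.15 .$$

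The total variation distance is thus below $\frac12\sqrt{0.15}<\frac15$, which proves the claim. □

In summary, ancestry in generic nonlinear networks of the form (1) is identifiable without any valid variant. The results concern ancestors rather than direct edges. They require genotypes independent of the disturbances, which excludes uncorrected stratification and selection bias. The factor $V$ can be very large when mechanisms are nearly linear or a trait has many ancestors, and we have not estimated it in real data.
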